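# Maximum Discrepancy on Streams: Tight One-Pass Bounds for Rectangles on a Grid

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spatial scan looks for the rectangle in which measured data most exceed a baseline. Agarwal, McGregor, Phillips, Venkatasubramanian and Zhu studied the memory needed to estimate this excess over a uniform baseline, the maximum numerical discrepancy, from a stream of $n$ points. For $\mathrm P$ passes they proved lower bounds of $\Omega(1/(\epsilon\mathrm P))$ bits for additive error $\epsilon$ and $\Omega(n/(t^6\mathrm P\log t))$ bits for approximation factor $t$.

We sharpen these results for points on a planar grid with sides at most $N$, when the stream length is known in advance. Our main result is that additive error $\epsilon$ takes $\Theta(\epsilon^{-1}\log^2(1/\epsilon))$ bits in one pass, in the worst case, for $n$ and $N$ between $C\epsilon^{-1}\log(1/\epsilon)$ and $2^{1/\epsilon}$. In the same range, $\mathrm P$ passes require $\Omega(\epsilon^{-1}\log(1/\epsilon)/\mathrm P)$ bits. For each fixed factor $1<t\le1.003$, the one-pass complexity is $\Theta(n\log n)$ bits when $n\le N\le 2^n$.

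For large $t$ we show that the exponent $6$ is optimal. If the baseline also arrives in the stream, the optimal exponent is $4$.

**Keywords:** Spatial Scan Statistics, Discrepancy, Data Streams, Lower Bounds

## 1. INTRODUCTION

Scan statistics detect spatial anomalies by comparing observed and expected counts over a large family of regions [10]. For axis-parallel rectangles, the fast approximation algorithms reduce the task to maximizing a *linear* function of the two counts [1, 11]. When the data are too large to store, the basic question is how much memory this maximization needs.

Agarwal *et al.* [1, Theorem 6.3] proved the two lower bounds quoted above, and gave the same bounds for the linear discrepancy between red and blue points [1, Corollary 6.1]. Their algorithm for additive error stores $O(\epsilon^{-2}\log(1/\epsilon))$ points. Streaming constructions of $\epsilon$-approximations [2, 5, 15] lead to summaries of $\epsilon^{-1}\operatorname{polylog}(1/\epsilon)$ points for rectangles.

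The closest later work is that of Wei and Yi [16]. They showed that a static structure answering *all* rectangle counting queries on an $n\times n$ grid, with error $\epsilon n$, takes $\Theta(\epsilon^{-1}(\log^2(1/\epsilon)+\log n))$ bits. Neither half of their theorem settles our question. Their structure is built from exact medians and quantiles of the whole input. Their lower bound counts pairwise distant point sets, and such a count does not limit a randomized algorithm that outputs one number, since short fingerprints already tell point sets apart.

### 1.1 Our Contribution

All results are for the model of Section 2.

- For additive error $\epsilon$ in one pass, we prove a lower bound of $\Omega(\epsilon^{-1}\log^2(1/\epsilon))$ bits when $n,N\ge C\epsilon^{-1}\log(1/\epsilon)$ (Theorem 4.1). We give an algorithm that matches it up to a constant factor and $O(\log(nN))$ extra bits (Theorem 5.2).
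- For $\mathrm P$ passes, under the same condition, we improve the additive bound of [1] by a factor of $\log(1/\epsilon)$ (Theorem 4.2).
- For fixed $1<t\le1.003$ and $N\ge n$, we raise the one-pass relative bound from $\Omega(n)$ to $\Omega(n\log n)$ bits. This is optimal for $N\le2^n$ (Theorems 4.1 and 5.2).
- For red and blue points, with $N\ge n$ and $t^4\le n/\log^2n$, we improve $\Omega(n/(t^6\mathrm P\log t))$ to $\Omega(n/(t^4\mathrm P))$. For $t\ge C\log^2(nN)$, we match both this bound and the numerical bound of [1] up to factors polynomial in $\log(nN)$ (Section 6). These results use standard tools.

We do not determine the additive complexity for two or more passes. For constant $\mathrm P\ge2$, a gap of $\log(1/\epsilon)$ remains. We also do not know whether the $\Omega(n\log n)$ bound holds for every constant $t$.

## 2. PRELIMINARIES

Write $[a]=\{0,\dots,a-1\}$. Logarithms are to base 2, and $C,C',C_0,\dots$ are large absolute constants. The universe is a grid $U=[N_1]\times[N_2]$, and the stream is a multiset $X$ of $n$ points of $U$ in arbitrary order. The *numerical discrepancy* of an axis-parallel rectangle $R$ is

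$$d(R)=\frac{|X\cap R|}{n}-\frac{|U\cap R|}{|U|}.$$

For *linear discrepancy*, each point is red or blue, and $d(R)$ is the fraction of the red points in $R$ minus the fraction of the blue points in $R$. This is the case $\alpha=-\beta=1$ of [1]. In both settings let $D=\max_Rd(R)$. Since $d(U)=0$, we have $D\ge0$.

**PROBLEM 2.1 (ESTIMATING DISCREPANCY).** *With probability at least $3/4$, output a number $E$ with $|E-D|\le\epsilon$ (an $\epsilon$ additive approximation), or with $D/t\le E\le tD$ (a $t$ relative approximation).*

**The model.** The algorithm is told $U$ and the number of points of each color in advance. Space is measured in bits and includes any stored randomness. Running time is unrestricted. Bounds refer to the worst case over streams of at most $n$ points and grids with sides at most $N$. Lower bounds assume that $n$ and $1/\epsilon$ are sufficiently large.

**LEMMA 2.1.** *Every rectangle has $|d(R)|\le4D$. For numerical discrepancy, either $d$ vanishes identically or $nD\ge1/8$.*

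PROOF. The set $U\setminus R$ is a disjoint union of at most four rectangles, so $-d(R)\le4D$. If the numerical discrepancy is not identically zero, two grid points have different multiplicities. One of them has $|n\,d(\{p\})|\ge1/2$. □

**Communication.** In *unique disjointness*, $r\ge2$ players each hold a subset of a $\nu$-element set. Either the subsets are pairwise disjoint, or one element lies in all of them and they are otherwise disjoint. The players must decide which case holds.

**THEOREM 2.1 (GRONEMEIER [7]).** *Every randomized blackboard protocol for unique disjointness with error at most $1/4$ uses $\Omega(\nu/r)$ bits.*

The theorem is stated in [7] for small constant error, and repetition gives this form. We write $\mathrm H$ and $\mathrm I$ for entropy and mutual information.

## 3. A FAMILY OF HARD INSTANCES

Our instances are unions of nets in the sense of Niederreiter [12]. Binary nets, described by independent local choices, underlie the lower bound of [16] and also appear in [6]. We use a large base, so that the discrepancy at a point is essentially a sum over its digits.

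Fix $b=2^{20}$, let $k$ be large, and put $s=b^k$. Write a point $p=(x,y)\in[s]^2$ as

$$x=\sum_{j=1}^kx_jb^{k-j},\qquad y=\sum_{j=1}^ky_jb^{j-1},\qquad x_j,y_j\in[b].$$

Note that the two expansions run in opposite directions. The *level-$j$ address* of $p$ is

$$a_j(p)=(x_1,\dots,x_{j-1};\,y_{j+1},\dots,y_k).$$

Each level has $s/b$ addresses. The points with a given level-$j$ address form a *box* of width $b^{k-j+1}$ and height $b^j$.

Assign to every box of every level a permutation of $[b]$, called its *switch*. Let $\pi_{j,p}$ be the switch of the level-$j$ box containing $p$. The resulting *net* is

$$\mathcal N=\{p: x_j=\pi_{j,p}(y_j)\text{ for all }j\}.$$

Given $y$, these equations determine $x_1,\dots,x_k$ in turn. By induction on $j$,

$$y\mapsto(x_1,\dots,x_j,y_{j+1},\dots,y_k)\ \text{ is a bijection onto }[b]^k\qquad(0\le j\le k).\tag{3.1}$$

So a net has one point in each row and in each column. A level-$j$ box contains $b$ net points, one for each value of $y_j$ and one for each value of $x_j$.

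Let $Q(p)=\{0,\dots,x\}\times\{0,\dots,y\}$. For a net $\mathcal N$ and a permutation $\pi$ of $[b]$, define

$$\Delta(p)=\frac1b\left(|\mathcal N\cap Q(p)|-\frac{|Q(p)|}{s}\right),\qquad \tau_\pi(u,v)=\frac{|\{r<v:\pi(r)<u\}|}{b}-\frac{uv}{b^2}.$$

**LEMMA 3.1.** *For every net and every $p$,*

$$\Big|\Delta(p)-\sum_{j=1}^k\tau_{\pi_{j,p}}(x_j,y_j)\Big|\le\frac{2k}{b}.$$

PROOF. Form a measure $\mu_j$ by spreading the unit mass of each net point evenly over the points of its row that share its digits $x_1,\dots,x_j$. Then $\mu_0$ gives mass $1/s$ to each grid point, and $\mu_k$ is the net. Hence $b\Delta(p)=\sum_j(\mu_j-\mu_{j-1})(Q(p))$.

Inside any level-$j$ box, $\mu_j$ and $\mu_{j-1}$ have the same row sums and the same column sums. A box that does not contain $p$ meets $Q(p)$ in a union of its full rows or of its full columns, so it contributes zero.

Now let $B$ be the box containing $p$, and let $\pi$ be its switch. Let $e_r$ indicate that the net point of $B$ with $j$th row digit $r$ lies at height at most $y$. Among the columns of $B$ with $j$th digit $c$, let $\phi_c$ be the fraction at position at most $x$. Then

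$$\mu_j(B\cap Q(p))=\sum_re_r\phi_{\pi(r)},\qquad \mu_{j-1}(B\cap Q(p))=\frac1b\sum_re_r\sum_c\phi_c.$$

We have $e_r=1$ for $r<y_j$ and $e_r=0$ for $r>y_j$. Likewise $\phi_c=1$ for $c<x_j$ and $\phi_c=0$ for $c>x_j$. So the first quantity exceeds $|\{r<y_j:\pi(r)<x_j\}|$ by an amount in $[0,2]$, and the second exceeds $x_jy_j/b$ by an amount in $[0,2]$. Their difference is within $2$ of $b\,\tau_\pi(x_j,y_j)$. □

We use three kinds of switch:

- the identity $\mathrm{id}$;
- the *shifts* $r\mapsto r+\sigma\bmod b$;
- the *idle* switch $\iota$, given by $\iota(2^{10}r_1+r_2)=2^{10}r_2+r_1$ for $r_1,r_2\in[2^{10}]$.

**LEMMA 3.2.**

1. *Every switch has $|\tau_\pi|\le1/4$, and $|\tau_\iota|\le2^{-9}$.*
2. *The function $\tau_{\mathrm{id}}(u,v)$ is nonnegative. Its mean is $(1-b^{-2})/12$ for independent uniform $u,v\in[b]$, and $(1-b^{-2})/6$ for uniform $u=v$.*
3. *For fixed $u,v$, a uniformly random shift has $\mathbb E\,\tau(u,v)=0$. The shift by $u-v$ has $\tau(u,v)=\tau_{\mathrm{id}}(u,v)$.*

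PROOF. (1) The count in the definition of $\tau_\pi$ lies between $\max(0,u+v-b)$ and $\min(u,v)$. Both are within $b/4$ of $uv/b$. For $\iota$, put $u'=\lfloor u/2^{10}\rfloor$ and $v'=\lfloor v/2^{10}\rfloor$. The count and $uv/b$ both lie in $[u'v',(u'+1)(v'+1)]$, an interval of length less than $2^{11}$.

(2) The count is $\min(u,v)\ge uv/b$. For independent $u,v$ we have $\mathbb E\min(u,v)=(b-1)(2b-1)/(6b)$ and $\mathbb E\,uv=(b-1)^2/4$. Also $\mathbb E\,u(b-u)=(b^2-1)/6$.

(3) A random shift sends each $r$ below $u$ with probability $u/b$. For $1\le i\le v$, the shift by $u-v$ sends $v-i$ to $u-i\bmod b$. This is below $u$ exactly when $i\le u$, so the count is $\min(u,v)$. □

**Anchored instances.** View $U=[ms]\times[s]$ as $m$ squares side by side, and place $c$ nets in each square. This gives $n=cms$ points. For $p\in U$, let $W(p)$ be the sum of $\Delta$ over the $c$ nets in the square of $p$, evaluated in that square's coordinates. Finally, move every point in the last $2kb$ columns of $U$ to the origin. We call the result an *anchored instance*. Each net can be processed without knowing the others.

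**LEMMA 3.3.** *The numerical discrepancy of an anchored instance satisfies $nD/b\le2ck+\max_pW(p)$. Moreover, $nD/b\ge2ck+W(p)$ for every $p$ outside the last $2kb$ columns.*

PROOF. Before the move, $n\,d(Q(p))=bW(p)$, because each square to the left of $p$ has exactly $c$ points per row. Lemmas 3.1 and 3.2 give $|W|\le ck/2$. By inclusion–exclusion, every rectangle then has $n\,d(R)\le2ckb$.

Exactly $2ckb$ points move. A rectangle avoiding the origin can only lose points. It therefore obeys the upper bound, since $W=0$ at the top right corner. A rectangle containing the origin is some $Q(p)$. It gains at most $2ckb$ points, and exactly that many if $p$ is outside the last $2kb$ columns. □

## 4. STREAMING LOWER BOUNDS

### 4.1 One Pass

In a *random net*, all switches are independent uniform shifts. The function $\Delta$ of such a net is typically about $k/12$ at the net's own points, and much smaller at an unrelated point. Alice will hold $m$ random nets, and Bob will probe each of them at one point. An estimate of $D$ then reveals whether one of the probes was drawn from Alice's net.

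To detect this among $m$ probes, Alice's message must carry $\Omega(\log m)$ bits about a typical net point. A similar logarithmic gain occurs for sparse disjointness [13] and for linear sketches of moments [4]. The next two lemmas make the argument precise. The first is an adaptive relative of Shearer's entropy inequality.

**LEMMA 4.1.** *Let $\sigma$ be the shifts of a random net, and let $M$ be any discrete random variable. Let $y\in[s]$ be uniform and independent of $(\sigma,M)$, and let $z=(x,y)$ be the net point in row $y$. Then $z$ is uniform on $[s]^2$, and*

$$\mathrm I(z;M)\le\frac bs\,\mathrm I(\sigma;M).$$

PROOF. Let $\sigma_j$ be the table of level-$j$ shifts. The digits $x_{<j}$ and the address $a_j(z)$ are functions of $(y,\sigma_{<j})$, and $x_j=y_j+\sigma_j(a_j(z))\bmod b$. So $x_j$ is uniform given $(y,\sigma_{<j})$, which shows that $z$ is uniform.

By (3.1), for each fixed $\sigma_{<j}$, every level-$j$ address arises from exactly $b$ values of $y$. Since $y$ is independent of $(\sigma,M)$,

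$$\begin{aligned}\mathrm H(x_j\mid M,y,x_{<j})&\ge\mathrm H(x_j\mid M,y,\sigma_{<j})\\&=\frac bs\sum_a\mathrm H(\sigma_j(a)\mid M,\sigma_{<j})\ \ge\ \frac bs\,\mathrm H(\sigma_j\mid M,\sigma_{<j}).\end{aligned}$$

Summing over $j$ gives $\mathrm H(x\mid M,y)\ge(b/s)\mathrm H(\sigma\mid M)$. Also $\mathrm H(x\mid y)=k\log b=(b/s)\mathrm H(\sigma)$. Subtract, and use $\mathrm I(z;M)=\mathrm I(x;M\mid y)$. □

**LEMMA 4.2.** *Let $f_1,\dots,f_m$, with $m\ge2$, be probability densities with respect to the uniform distribution on a finite set. Put $K=\frac1m\sum_i\mathbb E[f_i\log f_i]$. For independent uniform $q_1,\dots,q_m$,*

$$\mathbb E\,\Big|\frac1m\sum_if_i(q_i)-1\Big|\le m^{-1/4}+\frac{4(K+1)}{\log m}.$$

PROOF. Write $f_i=g_i+h_i$, where $h_i=f_i\cdot\mathbf 1[f_i>\sqrt m]$. We have $\mathbb E\,g_i^2\le\sqrt m$, so the average of the $g_i(q_i)$ has standard deviation at most $m^{-1/4}$.

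Since $u\log u\ge-1$ for all $u\ge0$, we have $\frac12\log m\cdot\mathbb E\,h_i\le\mathbb E[f_i\log f_i]+1$. So the average of the $h_i(q_i)$ has mean at most $2(K+1)/\log m$. As it is nonnegative, its mean absolute deviation is at most twice this. The means of the two averages add up to $1$, and the triangle inequality finishes the proof. □

**THEOREM 4.1.** *A one-pass algorithm for the maximum numerical discrepancy needs*

1. *$\Omega(n\log n)$ bits for a $1.003$ relative approximation, if $N\ge n$;*
2. *$\Omega(\epsilon^{-1}\log^2(1/\epsilon))$ bits for an $\epsilon$ additive approximation, if $n,N\ge C\epsilon^{-1}\log(1/\epsilon)$.*

PROOF. Let $m=\lceil e^{k/20000}\rceil$ and $n_k=4ms$. Terms $o(1)$ refer to $k\to\infty$.

Alice places an independent random net, with shifts $\sigma^i$, in square $i$ for $i=1,\dots,m$. Bob holds one point $q_i$ in each square. He forms the net whose switch is the identity on the $k$ boxes containing $q_i$ and idle on all other boxes, and he places three copies of it in square $i$. The stream is the resulting anchored instance, with $c=4$ and with Alice's points first.

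We compare two distributions of Bob's input $q=(q_1,\dots,q_m)$.

- *Null.* The $q_i$ are uniform, mutually independent, and independent of Alice's nets.
- *Planted.* For one uniformly random index $J$, the point $q_J$ is instead a uniformly random point of Alice's $J$th net.

Fix a square $i$. For a point $p$ in it, let $w_j(p)$ be the sum over the four nets of the $j$th term in Lemma 3.1. Then $|W(p)-\sum_jw_j(p)|\le8k/b$.

*The null case.* The digits of $q_i$, and Alice's shifts on the $k$ boxes containing $q_i$, are independent and uniform. By Lemma 3.2, the variables $w_j(q_i)$ are independent, lie in $[-1/4,1]$, and have mean at most $1/4$. Apply Hoeffding's inequality and a union bound. With probability at least $1-mk^2e^{-k/10000}=1-o(1)$, every square $i$ and every interval $T$ of levels satisfy

$$\sum_{j\in T}w_j(q_i)\le\frac{|T|}4+\frac k{100}.\tag{4.1}$$

Assume (4.1), and take any $p$ in square $i$. Call level $j$ *shared* if $a_j(p)=a_j(q_i)$. The $x$-parts of these addresses agree on an initial segment of levels, and the $y$-parts agree on a final segment. So the shared levels form an interval. There are three kinds of level.

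- If $j$ is interior to the interval, then $p$ and $q_i$ have the same $x_j$, because level $j+1$ is shared. They have the same $y_j$, because level $j-1$ is shared. Hence $w_j(p)=w_j(q_i)$.
- If $j$ is an endpoint of the interval, then $w_j(p)\le1$.
- If $j$ is not shared, then Bob's switch at $p$ is idle, so $w_j(p)\le1/4+3\cdot2^{-9}$.

For large $k$ it follows that

$$W(p)\le\frac k4+\frac k{100}+\frac{3k}{512}+2+\frac{8k}b\le0.27k.$$

Lemma 3.3 now gives $D\le8.27\,kb/n_k$.

*The planted case.* By Lemma 4.1, the digits $x_j,y_j$ of $q_J$ are independent and uniform. Alice's shift on its level-$j$ box is $x_j-y_j$. By Lemma 3.2, $w_j(q_J)=4\tau_{\mathrm{id}}(x_j,y_j)$, which has mean $(1-b^{-2})/3$. So with probability $1-o(1)$ we have $W(q_J)\ge0.33k$, and $q_J$ avoids the last $2kb$ columns. Lemma 3.3 then gives $D\ge8.33\,kb/n_k$.

*The memory state.* Suppose an $S$-bit algorithm gives a $1.003$ relative approximation, or an additive approximation with $\epsilon\le kb/(50n_k)$. Its output exceeds $8.3\,kb/n_k$ with probability at most $1/4+o(1)$ in the null case, and at least $3/4-o(1)$ in the planted case. Fix its coins so that these probabilities still differ by at least $1/2-o(1)$.

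Let $M$ be the memory state after Alice's points. The output is a function of $(M,q)$. So the two laws of $(M,q)$ are at total variation distance at least $1/2-o(1)$.

The law of $M$ is the same in both cases. Let $z_i$ be a uniformly random point of Alice's $i$th net, and let $f_i^M$ be its density given $M$. Given $M$, the null law of $q$ is uniform, and the planted law has density $\frac1m\sum_if_i^M(q_i)$. By Lemma 4.1 and the independence of the $\sigma^i$,

$$\mathbb E_M\,\frac1m\sum_i\mathbb E[f_i^M\log f_i^M]=\frac1m\sum_i\mathrm I(z_i;M)\le\frac b{ms}\sum_i\mathrm I(\sigma^i;M)\le\frac{bS}{ms}.$$

Apply Lemma 4.2 for each value of $M$ and average. The left side becomes twice the total variation distance, so

$$1-o(1)\le m^{-1/4}+\frac4{\log m}\left(\frac{bS}{ms}+1\right).$$

Therefore $S=\Omega(ms\log m)=\Omega(kn_k)$.

*The parameters.* We have $\log n_k=\Theta(k)$ and $n_{k+1}=O(n_k)$. For part 1, take the largest $k$ with $n_k\le n$. For part 2, take the largest $k$ with $\epsilon\le kb/(50n_k)$. Then $k=\Theta(\log(1/\epsilon))$ and $n_k=\Theta(\epsilon^{-1}\log(1/\epsilon))$. □

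### 4.2 Many Passes

With several passes we use a fixed family of points, no two of which share a box.

**THEOREM 4.2.** *Let $n,N\ge C\epsilon^{-1}\log(1/\epsilon)$. In $\mathrm P$ passes, an $\epsilon$ additive approximation of the maximum numerical discrepancy needs $\Omega(\epsilon^{-1}\log(1/\epsilon)/\mathrm P)$ bits.*

PROOF. Consider the $s$ points of $[s]^2$ with $x_j=y_j$ for all $j$. By Lemma 3.2 and the law of large numbers, for large $k$ at least half of them avoid the last $2kb$ columns and satisfy $\sum_j\tau_{\mathrm{id}}(y_j,y_j)\ge0.16k$. Among these, choose a set $Z$ of at least $s/(2b)$ points with the same value of $\sum_jy_j\bmod b$. The level-$j$ address of such a point lists all its digits but one. So no two points of $Z$ share a box at any level.

Alice and Bob receive subsets of $Z$. Each forms the net whose switch is the identity on the boxes containing a point of their subset, and idle elsewhere. The stream is the anchored instance with $m=1$ and $c=2$.

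If the subsets are disjoint, every box is idle in at least one of the two nets. Then $W\le(1/4+2^{-9})k+4k/b\le0.26k$ everywhere. If both subsets contain $p$, then $W(p)\ge0.32k-4k/b\ge0.31k$. By Lemma 3.3, the values of $D$ in the two cases differ by at least $0.05\,kb/(2s)$.

So an $S$-bit algorithm with $\epsilon\le kb/(100s)$ decides disjointness, and the players can simulate it with $O(\mathrm PS)$ bits of communication. Theorem 2.1 gives $\mathrm PS=\Omega(s)$. The largest admissible $k$ has $s=\Theta(\epsilon^{-1}\log(1/\epsilon))$. □

As in [1], coloring the stream red and adding one blue point at each grid location transfers these bounds.

**COROLLARY 4.1.** *The additive bounds of Theorems 4.1 and 4.2 hold for linear discrepancy when $n,N\ge C\epsilon^{-2}\log^2(1/\epsilon)$.*

## 5. A SAMPLING ALGORITHM

We now match Theorem 4.1. The main step is a streaming summary for range counting.

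**THEOREM 5.1.** *Let $g$ be a power of two, $0<\epsilon\le1/2$, and $L=\lceil\log(g/\epsilon)\rceil$. There is a one-pass algorithm for $n$ points of $[g]^2$ that uses $O(L^2/\epsilon+\log n)$ bits. With probability at least $9/10$, it estimates $|X\cap R|$ within $\epsilon n$ for all rectangles $R$ simultaneously.*

We combine three known ideas. The rank estimator, and its use along a tree of merges, come from Huang *et al.* [8]. Geometrically decreasing summary sizes come from Karnin, Lang and Liberty [9]. Spending few bits per sample on each level of a range tree comes from the static structure of [16]. Here a single sample serves all levels of the range tree, and the errors at different levels of a query remain independent and unbiased.

### 5.1 Slab-Ranks Algorithm

If $n>C_0L/\epsilon^2$, we first pass to a uniformly random subset of $\lceil C_0L/\epsilon^2\rceil$ stream positions. This subset can be selected online with two counters, in $O(\log n)$ bits. By Hoeffding's inequality and a union bound over at most $g^4$ rectangles, it preserves every fraction $|X\cap R|/n$ within $\epsilon/2$ with probability $0.99$. So from now on we assume $n=O(L/\epsilon^2)$ and aim for error $\epsilon n/2$.

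**Slabs.** A *slab* is a dyadic interval of columns. Each point lies in at most $L$ slabs, and each prefix of the columns is a disjoint union of at most $L$ slabs. The *key* of a point is the pair (row, arrival time), and keys are ordered lexicographically.

**Blocks.** Let $\ell$ be the largest integer with $2^\ell\le\epsilon n/(C_1L)$. If $\ell\le0$, then $n=O(L/\epsilon)$ and we store the stream. Otherwise put $u_h=2^{\ell-h}$ for $0\le h\le\ell$. Note that

$$n/u_0=O(L/\epsilon),\qquad\ell=O(\log(1/\epsilon)).\tag{5.1}$$

The whole stream is the *block* of depth $0$. A block of depth $h<\ell$ splits into three consecutive children, with sizes as equal as possible. For a block $B$, a slab $v$ and a key $\kappa$, let $\mathrm{rank}_{B,v}(\kappa)$ count the points of $B\cap v$ with key less than $\kappa$.

The summary of a depth-$h$ block $B$ consists of a sample $Z_B\subseteq B$ and a number $r_{B,v}(z)$ for each slab $v$ and each $z\in Z_B\cap v$. Its estimate of $\mathrm{rank}_{B,v}(\kappa)$ is

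$$\mathrm{est}_{B,v}(\kappa)=r_{B,v}(z)+u_h,$$

where $z$ is the point of $Z_B\cap v$ with the largest key less than $\kappa$. If there is no such point, the estimate is $0$.

**Algorithm 1** Algorithm **Slab-Ranks** (all coins are independent)

```
for each arriving point p do
  for h = 0 to ℓ do
    with probability 1/u_h, add p to Z_B for its depth-h block B
  for each block B that ends at p, deepest first, do
    let h be the depth of B
    for each slab v and each z in Z_B ∩ v do
      if h = ℓ then
        r_{B,v}(z) = rank_{B,v}(z)              {here Z_B = B}
      else
        a = sum of est_{B',v}(z) over the children B' of B
        r_{B,v}(z) = a, rounded at random to an adjacent
                     multiple of u_h so as to have mean a
    discard the summaries of the children of B
```

### 5.2 Accuracy and Space

**LEMMA 5.1.** *Fix a depth-$h$ block $B$, a slab $v$ and a key $\kappa$. For $|\lambda|\le1/(4u_h)$,*

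$$\mathbb E\exp\big(\lambda(\mathrm{est}_{B,v}(\kappa)-\mathrm{rank}_{B,v}(\kappa))\big)\le\exp(C\lambda^2u_h^2).$$

*Conditioned on $Z_B$, the same bound holds for $r_{B,v}(z)-\mathrm{rank}_{B,v}(z)$, for each $z\in Z_B\cap v$.*

PROOF. We use downward induction on $h$. Both errors vanish at depth $\ell$. Let $h<\ell$ and $u=u_h$.

Condition on $Z_B$. The error of $r_{B,v}(z)$ is the sum of three child errors at the fixed key of $z$, plus a rounding error. The child errors are independent of each other and of $Z_B$, and the induction hypothesis applies to them with $u_{h+1}=u/2$. Given them, the rounding error has mean zero and magnitude at most $u$. So the conditional moment generating function is at most

$$\exp\big((3C/4+1/2)\lambda^2u^2\big).\tag{5.2}$$

Now let $a=\mathrm{rank}_{B,v}(\kappa)$. Scan the points of $B\cap v$ downward from $\kappa$, continuing with imaginary points after the real ones. Let $G\ge1$ be the index of the first sampled point. It is geometric with mean $u$. If $G\le a$, the predecessor $z$ exists and has rank $a-G$. Thus the error of the estimate is

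$$\zeta=u\cdot\mathbf 1[G\le a]-\min(G,a),$$

plus the error of $r_{B,v}(z)$ when $z$ exists.

We have $\mathbb E\min(G,a)=\sum_{i=0}^{a-1}(1-1/u)^i=u\Pr[G\le a]$, so $\mathbb E\,\zeta=0$. Also $|\zeta|\le u+G$, and $\Pr[G>\theta u]\le e^{1-\theta}$ for $\theta\ge0$. The inequality $e^w\le1+w+w^2e^{|w|}$ then gives $\mathbb E\,e^{\lambda\zeta}\le\exp(C'\lambda^2u^2)$ for $|\lambda|\le1/(4u)$.

Since $\zeta$ is a function of $Z_B$, this bound multiplies with (5.2). Taking $C=4C'+2$ closes the induction. □

PROOF OF THEOREM 5.1. *Accuracy.* The count $|X\cap Q(p)|$ is a sum of ranks, for the root block, in at most $L$ disjoint slabs. We add the corresponding estimates. The estimate for slab $v$ depends only on the sampling coins of points in $v$ and on the rounding coins used for $v$. So the errors are independent.

By Lemma 5.1 with $\lambda=\pm1/(4u_0)$, the total error exceeds $\epsilon n/8$ in magnitude with probability at most

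$$2\exp\left(\frac{CL}{16}-\frac{\epsilon n}{32u_0}\right)\le2\exp\left(\frac{(2C-C_1)L}{32}\right)\le\frac1{100g^2},$$

provided $C_1$ is large enough. Take a union bound over $p$ and use inclusion–exclusion. With probability $0.99$, every rectangle has error at most $\epsilon n/2$.

*Sample sizes.* Put $w_h=7\big((n/u_0)(2/3)^h+h+1\big)$. A depth-$h$ block has at most $n/3^h+1$ points, so $\mathbb E|Z_B|=|B|/u_h\le w_h/7$. By the Chernoff bound, $|Z_B|>w_h$ with probability at most $2^{-w_h}\le6^{-h}/100$. Each sampled point, with its arrival time, takes $O(L)$ bits.

*Encoding the ranks.* In each slab $v$, list the integers $r_{B,v}(z)/u_h$ in key order. Store the first one and then the successive differences. Use a prefix code that spends $O(\log(2+|e|))$ bits on the integer $e$. No labels are needed, because $Z_B$ determines the length and order of every list.

There are at most $L|Z_B|$ stored integers. The sum $T_B$ of their magnitudes satisfies

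$$T_B\le\frac1{u_h}\Big(L|B|+2\sum_{v}\sum_{z\in Z_B\cap v}\big|r_{B,v}(z)-\mathrm{rank}_{B,v}(z)\big|\Big).$$

By Lemma 5.1, each term of the double sum has mean $O(u_h)$ given $Z_B$. So $\mathbb E\,T_B=O(Lw_h)$. By Markov's inequality, $T_B=O(6^hLw_h)$ except with probability $6^{-h}/100$.

Suppose that this bound holds and that $|Z_B|\le w_h$. By concavity of the logarithm, the summary of $B$ then takes

$$O\Big(Lw_h\log\Big(2+\frac{T_B}{Lw_h}\Big)\Big)=O\big((h+1)Lw_h\big)$$

bits. We abort if any sample or summary outgrows its budget. This has probability at most $\sum_h3^h\cdot2\cdot6^{-h}/100\le0.04$.

*Total space.* At any time we hold $O(1)$ samples and summaries per depth. Estimates are evaluated by scanning the encoded lists with $O(L)$-bit counters, and new lists are written directly in encoded form. By (5.1), the space is

$$O\Big(L\sum_{h=0}^{\ell}(h+1)w_h\Big)=O(Ln/u_0+L\ell^3)=O(L^2/\epsilon).$$

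The failure probabilities add up to at most $0.06$. □

**THEOREM 5.2.** *In one pass, the maximum numerical discrepancy can be approximated*

1. *within additive error $\epsilon\le1/2$, using $O(\epsilon^{-1}\log^2(1/\epsilon)+\log(nN))$ bits;*
2. *within any fixed factor $t>1$, using $O(n\log n+\log N)$ bits.*

PROOF. For $\delta>0$, cut axis $i$ into runs of $\lceil\delta N_i\rceil$ coordinates, the last possibly shorter. This gives a coarse grid with sides at most $\lceil1/\delta\rceil$. Let $D'$ be the maximum of $d$ over rectangles made of coarse cells. Enlarging a rectangle to whole cells loses no stream points and adds at most $4\delta$ to its share of $U$. Hence $\max(0,D-4\delta)\le D'\le D$.

For part 1, take $\delta=\epsilon/5$. Pad the coarse grid to a square whose side is a power of two, and apply Theorem 5.1 with error $\delta$. Enumerating the coarse rectangles then gives $D'$ within $\delta$.

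For part 2, take $\delta=(1-1/t)/(32n)$, store the cell of every point, and compute $D'$ exactly. Lemma 2.1 gives $D/t\le D'\le D$. □

## 6. LARGE APPROXIMATION FACTORS

The relative lower bounds of [1] are the same for numerical and linear discrepancy. We show that the two problems in fact depend differently on $t$.

**THEOREM 6.1.** *Let $N\ge n$ and $1\le t^4\le n/\log^2n$. In $\mathrm P$ passes, a $t$ relative approximation of the maximum linear discrepancy needs $\Omega(n/(t^4\mathrm P))$ bits, even on a grid with one row.*

PROOF. We may assume that $n$ is even. Take unique disjointness on $\{1,\dots,\lfloor n/4\rfloor\}$ with $r=\lfloor t^2\rfloor+1$ players. For each element $j$ that a player holds, that player emits a red point at $2j$ and a blue point at $2j+1$. This makes at most $n/4+r\le n/2$ pairs. The last player adds red–blue pairs at location $0$ until there are $n/2$ pairs. For this, the players forward a count during the first pass.

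In any interval, only a pair cut by the right endpoint can contribute positively. So $D\le2/n$ in the disjoint case, and $D=2r/n$ otherwise. Since $r>t^2$, an $S$-bit algorithm separates the two cases. Theorem 2.1 gives $r\mathrm PS+O(r\log n)=\Omega(n/r)$. By the assumption on $t$, the logarithmic term is negligible. □

Put $\Lambda=\log(2nN)$. The upper bounds use a sparse form of the standard method for estimating a maximum from the $\ell_2$ norms of groups of coordinates [3, 14].

**LEMMA 6.1.** *Let $z$ be an integer vector, given by a known initial value and a stream of additive updates. Suppose that its dimension and all values are $(nN)^{O(1)}$, and that it finally has at most $K$ nonzero entries, where $K$ is known. For $\gamma\ge1$, a $\mathrm P$-pass algorithm with $(1+K/(\gamma^2\mathrm P))\Lambda^{O(1)}$ bits finds, with probability $0.9$, a number $Y$ such that*

$$\|z\|_\infty\le Y\le O(\gamma\sqrt\Lambda)\,\|z\|_\infty.$$

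PROOF. Let $F\ge1$ be the least power of two with $F\ge K/\gamma^2$. Hash the coordinates into $F$ buckets with an $a$-wise independent function, where $a=\lceil\log(20F)\rceil=O(\Lambda)$. Put $T=\lceil2\gamma^2\rceil+a$. A given bucket receives at least $T$ nonzero entries with probability at most $\binom KaF^{-a}/\binom Ta\le2^{-a}$. So with probability $0.95$, every bucket has $\ell_2$ norm at most $\sqrt T\,\|z\|_\infty$.

For any one bucket, the linear sketch of [3] returns a value between its $\ell_2$ norm and twice that norm. It uses $\Lambda^{O(1)}$ bits and fails with probability at most $1/(20F)$. Process $\lceil F/\mathrm P\rceil$ buckets in each pass, and return the largest value. □

**THEOREM 6.2.** *For $t\ge C\Lambda^2$, a $t$ relative approximation can be computed in $\mathrm P$ passes using*

1. *$(1+n/(t^4\mathrm P))\Lambda^{O(1)}$ bits for linear discrepancy;*
2. *$(1+n/(t^6\mathrm P))\Lambda^{O(1)}$ bits for numerical discrepancy.*

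PROOF. Halve each axis recursively, as evenly as possible. Call a product of two of the resulting intervals *canonical*. Each grid point lies in $O(\Lambda^2)$ canonical rectangles, and each rectangle is a disjoint union of $O(\Lambda^2)$ of them.

Set $\gamma=\min(n,\,t^2/(C'\Lambda^3))$, which is at least $1$. We will find $E$ with $D\le E\le O(\gamma\Lambda^{5/2})D$. For large $C'$ the right side is at most $t^2D$, so we can output $E/t$. The vectors below have known common denominators, so Lemma 6.1 applies to them after scaling.

(1) Let $z$ list $d(A)$ for all canonical $A$. It has $O(n\Lambda^2)$ nonzero entries. By Lemma 2.1, $\|z\|_\infty/4\le D\le O(\Lambda^2)\|z\|_\infty$. So $E=C_2\Lambda^2Y$ works.

(2) One $\ell_2$ sketch of the vector $(d(\{p\}))_{p\in U}$ tests whether $D=0$, with error probability $0.1$. In that case we output $0$. Otherwise $nD\ge1/8$, by Lemma 2.1.

Call a canonical rectangle $A$ *heavy* if $n|A|/|U|\ge\gamma$. There are only $K=O(\Lambda^2n/\gamma)$ heavy rectangles. Let $z$ list $n\,d(A)$ for these, so that $\|z\|_\infty\le4nD$.

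If a canonical $A$ is not heavy, repeatedly replace one of its sides by the parent interval. Each step at most triples the size, and $U$ itself is heavy. So we reach a heavy $A'\supseteq A$ with $n|A'|/|U|<3\gamma$, and

$$n\,d(A)\le|X\cap A'|\le\|z\|_\infty+3\gamma.$$

Hence $nD\le O(\Lambda^2)(\|z\|_\infty+3\gamma)$, and $E=C_2\Lambda^2(Y+3\gamma)/n$ is at least $D$. On the other hand, $Y\le O(\gamma\sqrt\Lambda)\,nD$ and $3\gamma\le24\gamma\,nD$, so $E\le O(\gamma\Lambda^{5/2})D$. The space bound follows from $K/\gamma^2=O(\Lambda^2n/\gamma^3)$. □

For one pass, Theorem 6.2 holds for every $t\ge1$. Indeed, when $t<C\Lambda^2$ the stated space is enough to store the stream.
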